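\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ThD}{ThD}
\DeclareMathOperator{\ExThD}{ExThD}
\DeclareMathOperator{\LI}{LI}
\DeclareMathOperator{\SLI}{SLI}

\title{Simple Hardness Proofs for\\ (Extended) Threshold Dimension and (Semi-)Ladder Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manurangsi (2026) proved that computing the \emph{Extended threshold dimension} of a hypothesis class is both NP-hard and co-NP-hard. We give a short, self-contained proof, consisting of one direct reduction from Clique and one from Vertex Cover. The first reduction also shows that the \emph{Threshold dimension}, the \emph{ladder index} and the \emph{semi-ladder index} are NP-hard to compute.

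By iterating that reduction, we further show that all four parameters are NP-hard to approximate within $N^{1-\eps}$, where $N$ counts the points and hypotheses. For the two dimensions and the ladder index, the earlier result excluded a factor of $N^{o(1)}$ and assumed Gap-ETH.
\end{abstract}

\section{Introduction}

A hypothesis class is a nonempty family $\cH$ of subsets of a finite domain $\cX$; we identify a Boolean function with its support. The Threshold dimension measures how long a linear order can be found inside $\cH$.

\begin{definition}[Threshold Dimension~\cite{She78}]
A list $x_1,\dots,x_d$ of distinct points is a \emph{witness} for $\cH$ if each of its $d+1$ prefixes is \emph{cut out} by some $h\in\cH$, that is, equals $h\cap\{x_1,\dots,x_d\}$. We write $\ThD(\cH)$ for the length of a longest witness.
\end{definition}

To describe the mistake bound of online learning against a replay adversary, Dmitriev et al.~\cite{DFHS26} introduced the following variant. Here $\oplus$ denotes symmetric difference.

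\begin{definition}[Extended Threshold Dimension~\cite{DFHS26}]
The \emph{closure} $\overline{\cH}$ consists of all intersections of one or more members of $\cH$. For a \emph{shift} $f\subseteq\cX$, let $\cH^f=\{h\oplus f\mid h\in\cH\}$. Then
\[
\ExThD(\cH)=\min_{f\subseteq\cX}\ThD\big(\overline{\cH^f}\big).
\]
\end{definition}

Two related parameters are usually defined for bipartite graphs. We state them for the incidence graph between $\cH$ and $\cX$.

\begin{definition}[(Semi-)Ladder Index~\cite{FPST19}]
A \emph{semi-ladder} is a sequence $(g_1,x_1),\dots,(g_d,x_d)$ in $\cH\times\cX$ in which every $g_i$ contains $x_1,\dots,x_{i-1}$ and omits $x_i$. It is a \emph{ladder} if every $g_i$ also omits $x_{i+1},\dots,x_d$. The greatest lengths of a semi-ladder and of a ladder are denoted by $\SLI(\cH)$ and $\LI(\cH)$.
\end{definition}

\subsection{Our Results}

Each of the four parameters $P\in\{\ThD,\ExThD,\LI,\SLI\}$ has a decision problem, which bears its name.

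\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Problems:} \textsc{(Extended-)Threshold-Dimension}, \textsc{(Semi-)Ladder-Index}\\
\textbf{Input:} The incidence matrix of a class $\cH$, and an integer $k\ge0$.\\
\textbf{Question:} Does $P(\cH)\ge k$ hold?
\end{minipage}}
\end{center}

\paragraph{Exact Computation.}
Our main contribution is a simpler proof of the next two theorems, both due to Manurangsi~\cite{Man26}. The only outside facts that we use for them are the NP-hardness of \textsc{Clique} and of \textsc{Vertex Cover}~\cite{Kar72}.

\begin{theorem}[{\cite[Theorems 4 and 5]{Man26}}]\label{thm:main}
\textsc{Extended-Threshold-Dimension} is both NP-hard and co-NP-hard.
\end{theorem}

\begin{theorem}[{\cite[Theorems 1 and 8]{Man26}}]\label{thm:npc}
\textsc{Threshold-Dimension}, \textsc{Ladder-Index} and \textsc{Semi-Ladder-Index} are all NP-complete.
\end{theorem}

In~\cite{Man26}, NP-hardness takes four reductions. They lead from 3-SAT to a promise version of Maximum Edge Biclique, then to (semi-)ladders, then to the Threshold dimension of a class and its closure, and finally to $\ExThD$. We keep two ideas from that proof: ordering the vertices turns a clique into a ladder, and repeating the vertices absorbs error terms. The difference is that we place the copies of \emph{each vertex} consecutively, whereas \cite{Man26} lists one copy of the whole graph after another. With our order, a long semi-ladder reveals a clique directly, so bicliques are not needed. To deal with shifts, it then suffices to start from two disjoint copies of the input graph.

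For co-NP-hardness, \cite{Man26} reduces from a balanced set splitting problem through a case analysis. That proof bounds the dimension from above by the size of a hypothesis, and from below with the help of single-point changes. We apply the same two devices uniformly. If a class is a union of Hamming balls of radius one, then $\ExThD$ is given by an exact formula in the Hamming radius of the centers. Computing this radius is a known NP-hard problem~\cite{FL97}. We include the short reduction to it from \textsc{Vertex Cover}; to our recollection, a similar one is used for minimax approval voting in~\cite{LeG04}.

\paragraph{Approximation.}
Under the Gap Exponential Time Hypothesis (Gap-ETH), \cite{Man26} excludes polynomial-time approximation within subpolynomial factors, and asks whether nearly linear factors can be excluded. Our reduction achieves this, assuming only $\mathrm{P}\ne\mathrm{NP}$.

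\begin{theorem}\label{thm:apx}
For every $\eps\in(0,1)$, each of $\ThD$, $\ExThD$, $\LI$ and $\SLI$ is NP-hard to approximate within a factor of $N^{1-\eps}$, where $N=|\cX|+|\cH|$.
\end{theorem}

The semi-ladder cases have precedents under other names. The pairs of a semi-ladder form a \emph{uniquely restricted matching} in the bipartite complement, and Golumbic et al.~\cite{GHL01} proved that finding a largest such matching is NP-hard. Chalermsook et al.~\cite{CLN13} obtained a hardness factor of $N^{1-\eps}$ for the closely related \emph{semi-induced matchings}. The method behind Theorem~\ref{thm:apx}, iterating a graph product that incurs only an additive error, is theirs.

For completeness, we also recover the parameterized results of~\cite{Man26}, by essentially the original argument. An FPT $\alpha(k)$-approximation is an algorithm that separates $P(\cH)\ge k$ from $P(\cH)\le k/\alpha(k)$ in time $T(k)\cdot N^{O(1)}$, for some function $T$.

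\begin{theorem}[{\cite[Theorems 3, 7 and 10]{Man26}}]\label{thm:fpt}
Under Gap-ETH, none of the four parameters has an FPT $o(k)$-approximation.
\end{theorem}

A recent note~\cite{Note26} reports that Gap-ETH has been refuted. We have not verified this. It would make Theorem~\ref{thm:fpt} vacuous, but would not affect Theorems~\ref{thm:main}--\ref{thm:apx}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and $\omega(G)$ for the clique number of a graph $G$. The definition of a semi-ladder forces its points to be distinct, and likewise its hypotheses.

We need three elementary comparisons. Part (b) below is implicit in~\cite[Lemma 1]{Man26}, and part (c) is the bound $\ThD/2\le\ExThD$ of~\cite{DFHS26}, applied to a shifted class.

\begin{lemma}\label{lem:compare}
Every class $\cH$ satisfies:
\begin{enumerate}[(a)]
\item $\ThD(\cH)\le\LI(\cH)\le\SLI(\cH)$;
\item $\ExThD(\cH)\le\SLI(\cH)$;
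\item $\ExThD(\cH)\ge\ThD(\cH^g)/2$ for every shift $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Pairing each point $x_i$ of a witness with a hypothesis that cuts out $x_1,\dots,x_{i-1}$ gives a ladder, and ladders are semi-ladders.

(b) Let $x_1,\dots,x_d$ be a witness for $\overline{\cH}$. The prefix $x_1,\dots,x_{i-1}$ is cut out by an intersection of members of $\cH$. They all contain this prefix, and one of them, $g_i$, omits $x_i$. Hence $\SLI(\cH)\ge\ThD(\overline{\cH})\ge\ExThD(\cH)$.

(c) Take a witness for $\cH^g$ and any shift $f$. Passing from $\cH^g$ to $\cH^f$ flips exactly the points of $f\oplus g$. So the unflipped points of the witness form a witness for $\cH^f$, and so do the flipped points in reverse order. One of these two lists has at least half of the points, and $\cH^f\subseteq\overline{\cH^f}$.
\end{proof}

\section{NP-Hardness Results}

Let $G=([n],E)$ be a graph and let $t\ge1$. Give each vertex $v$ a \emph{block} of points $B_v=\{v\}\times[t]$. A hypothesis consists of a prefix of one block, together with the whole blocks of the smaller neighbors:
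\[
h_{v,i}=\big(\{v\}\times[i]\big)\ \cup\bigcup_{u<v,\ uv\in E}B_u
\qquad(v\in[n],\ 0\le i\le t).
\]
Let $\cH_{G,t}$ be the class of these hypotheses, on the domain $[n]\times[t]$.

\begin{lemma}\label{lem:clique}
Let $\cH=\cH_{G,t}$ and $\omega=\omega(G)$. Then:
\begin{enumerate}[(a)]
\item $\ThD(\cH)\ge t\omega$;
\item $\SLI(\cH)\le t\omega+n$;
\item $\ExThD(\cH)\ge t\omega$, provided that $G$ is the disjoint union of two copies of a graph.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K$ be a maximum clique, and list $Y=K\times[t]$ lexicographically. The hypotheses $h_{v,i}$ with $v\in K$ cut out all prefixes of $Y$.

(b) In a semi-ladder $(g_1,x_1),\dots,(g_d,x_d)$, call $x_j$ a \emph{repeat} if an earlier point lies in the same block. At most $n$ points are not repeats. If $x_j\in B_v$ is a repeat, then $g_j$ contains one point of $B_v$ and omits another, so $g_j=h_{v,i}$ for some $i$. Since $g_j$ contains all earlier points, each of them lies in $B_v$ or in the block of a neighbor of $v$. The vertices whose blocks contain repeats are therefore pairwise adjacent, and so there are at most $t\omega$ repeats.

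(c) Let $K,K'$ be the two copies of a maximum clique, and let $Y,Y'$ be their lists from (a). The hypotheses $h_{v,i}$ with $v\in K$ cut out the prefixes of $Y$ and avoid $Y'$, and symmetrically for $K'$. Now shift by $Y$ and look inside $Y\cup Y'$. The first group cuts out every suffix of $Y$. The second cuts out every set consisting of $Y$ and a prefix of $Y'$. Thus $Y$ reversed, followed by $Y'$, is a witness of length $2t\omega$ for $\cH^Y$. Apply Lemma~\ref{lem:compare}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:npc} and of NP-hardness in Theorem~\ref{thm:main}]
Given an instance $(G_0,k)$ of \textsc{Clique}, let $G$ consist of two disjoint copies of $G_0$. Let $n$ be the number of vertices of $G$, and set $t=n+1$. Output $\cH_{G,t}$ with target $tk$; this takes polynomial time. By Lemmas~\ref{lem:compare} and~\ref{lem:clique}, each of the four parameters $P$ satisfies
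\[
t\,\omega(G_0)\ \le\ P(\cH_{G,t})\ \le\ t\,\omega(G_0)+n\ <\ t\,(\omega(G_0)+1).
\]
Hence $P(\cH_{G,t})\ge tk$ if and only if $\omega(G_0)\ge k$. The problems in Theorem~\ref{thm:npc} lie in NP, with a witness, a ladder or a semi-ladder as the certificate.
\end{proof}

\section{Hardness of Approximation}

This section is not needed for Theorem~\ref{thm:main}. It starts from the following two known results.

\begin{theorem}[\cite{Has99,Zuc07}]\label{thm:zuc}
For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\omega(G)\ge n^{1-\delta}$ from those with $\omega(G)\le n^{\delta}$.
\end{theorem}

\begin{theorem}[\cite{CCK20}]\label{thm:cck}
Under Gap-ETH, there are $\delta,\rho>0$ such that, for all integers $q\ge r\ge\rho$, no algorithm running in time $O_{q,r}(n^{\delta\sqrt r})$ distinguishes $n$-vertex graphs with $\omega(G)\ge q$ from those with no $K_{r,r}$ subgraph.
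\end{theorem}

\paragraph{Polynomial Time.}
We replace the prefixes inside a block by an arbitrary class $\cA$ on a domain $Z$. That is, we let $B_v=\{v\}\times Z$ and let $G[\cA]$ consist of the hypotheses
\[
h_{v,a}=\big(\{v\}\times a\big)\ \cup\bigcup_{u<v,\ uv\in E}B_u
\qquad(v\in[n],\ a\in\cA).
\]

\begin{lemma}\label{lem:product}
$\ThD(G[\cA])\ge\omega(G)\cdot\ThD(\cA)$ and $\SLI(G[\cA])\le\omega(G)\cdot\SLI(\cA)+n$.
\end{lemma}

\begin{proof}
If $K$ is a clique and $W$ is a witness for $\cA$, then $K\times W$ in lexicographic order is a witness for $G[\cA]$. For the second bound, argue as in Lemma~\ref{lem:clique}(b). All but at most $n$ points of a semi-ladder are repeats, each repeat in $B_v$ is paired with some $h_{v,a}$, and so the repeats occupy at most $\omega(G)$ blocks. The repeats in one block, with their hypotheses restricted to that block, form a semi-ladder of $\cA$. Each block thus has at most $\SLI(\cA)$ repeats.
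\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Fix an integer $r\ge4/\eps$, and let $G$ be an instance of Theorem~\ref{thm:zuc} with $\delta=1/r$. Write $\omega=\omega(G)$. Let $\cA_0=\{\emptyset,\{z\}\}$ on the domain $\{z\}$, and let $\cA_{j+1}=G[\cA_j]$. The class $\cA_r$ has $n^r$ points and at most $2n^r$ hypotheses, and it can be built in polynomial time. By induction, Lemma~\ref{lem:product} gives $\ThD(\cA_r)\ge\omega^r$ and $\SLI(\cA_r)\le(1+rn)\,\omega^r$. By Lemma~\ref{lem:compare}, all four parameters lie between $\omega^r/2$ and $2rn\,\omega^r$.

\medskip\noindent\textbf{(Completeness)} If $\omega\ge n^{1-1/r}$, each parameter is at least $n^{r-1}/2$.

\medskip\noindent\textbf{(Soundness)} If $\omega\le n^{1/r}$, each parameter is at most $2rn^2$.

\medskip
The ratio of these bounds is $n^{r-3}/(4r)$. For $n>12r$, it exceeds $3n^{r-4}\ge N^{1-\eps}$.
\end{proof}

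\paragraph{FPT Time.}
Here an additive error of $n$ is too large, so we follow~\cite{Man26} and bound semi-ladders by bicliques.

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Map $G$ to $\cH_{G,1}$, whose points we identify with the vertices of $G$.

\medskip\noindent\textbf{(Completeness)} If $\omega(G)\ge2k$, then all four parameters are at least $k$, by Lemmas~\ref{lem:compare} and~\ref{lem:clique}(a).

\medskip\noindent\textbf{(Soundness)} If some parameter is at least $5r$, there is a semi-ladder of length $5r$. Each vertex defines only two hypotheses, so the last $4r$ hypotheses come from at least $2r$ vertices. At least $r$ of these vertices lie outside $\{x_1,\dots,x_r\}$, and each of those is adjacent to all of $x_1,\dots,x_r$. So $G$ contains $K_{r,r}$.

\medskip
On these instances, an FPT $\alpha(k)$-approximation with $\alpha(k)=o(k)$ would run in time $O_k(n^c)$ for a fixed $c$. Choose $r\ge\rho$ with $\delta\sqrt r\ge c$, and then $k\ge5r$ with $k/\alpha(k)\ge5r$. This contradicts Theorem~\ref{thm:cck} for $q=2k$.
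\end{proof}

\section{co-NP-hardness of Extended Threshold Dimension}

The second half of Theorem~\ref{thm:main} rests on an exact formula for unions of Hamming balls of radius one.

\begin{lemma}\label{lem:balls}
Let $\cS$ be a nonempty family of subsets of $\cX$, and let $\cH$ consist of the sets $s$ and $s\oplus\{x\}$ for $s\in\cS$ and $x\in\cX$. Then, for every shift $f$,
\[
\ThD\big(\overline{\cH^f}\big)=\min\Big\{|\cX|,\ 1+\max_{s\in\cS}|s\oplus f|\Big\}.
\]
\end{lemma}

\begin{proof}
($\le$) A witness for $\overline{\cH^f}$ lies inside some member of $\cH^f$, and the right-hand side bounds the size of every such member.

($\ge$) Let $a=s\oplus f$ attain the maximum. The class $\cH^f$ contains $a$ and every $a\oplus\{x\}$, so its closure contains all subsets of $a$. Hence $a$, in any order, is a witness. If $a\ne\cX$, we can append any point $x\notin a$, because $a\cup\{x\}\in\cH^f$.
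\end{proof}

\begin{proof}[Proof of co-NP-hardness in Theorem~\ref{thm:main}]
Let $(G=(V,E),k)$ be an instance of \textsc{Vertex Cover}. We may assume that $|V|=2k$ and $k\ge2$. Indeed, given $n_0\ge1$ vertices and a budget $k_0\le n_0$, add $n_0$ disjoint triangles and $2k_0$ isolated vertices, and set $k=k_0+2n_0$.

Let $\cX=V$ and $\cS=\{\emptyset,V\}\cup E$, where edges are two-element sets. Output the class $\cH$ of Lemma~\ref{lem:balls}, which can be built in polynomial time, with target $k+2$. Since $|\cX|>k+1$, the lemma shows that $\ExThD(\cH)\le k+1$ if and only if some $f\subseteq V$ satisfies
\[
|s\oplus f|\le k\qquad\text{for all }s\in\cS.
\]
The conditions for $s=\emptyset$ and $s=V$ together say that $|f|=k$. Given this, an edge $e$ has $|e\oplus f|=k+2-2|e\cap f|$, so its condition says that $f$ meets $e$. Therefore $\ExThD(\cH)\ge k+2$ if and only if $G$ has no vertex cover of size $k$.
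\end{proof}

\section{Conclusion and Open Questions}

The two reductions isolate two sources of difficulty in the Extended threshold dimension: finding a long witness encodes a clique, and choosing the shift encodes a vertex cover. Each uses only one of the two quantifiers in the definition. They do not settle whether the problem is $\Pi_2$-complete, a question raised in~\cite{Man26}. It would also be interesting to prove Theorem~\ref{thm:fpt} assuming only $\mathrm{FPT}\ne\mathrm{W}[1]$.

\begin{thebibliography}{DFHS26}

\bibitem[CCK+20]{CCK20}
P.~Chalermsook, M.~Cygan, G.~Kortsarz, B.~Laekhanukit, P.~Manurangsi, D.~Nanongkai, and L.~Trevisan.
From Gap-Exponential Time Hypothesis to fixed parameter tractable inapproximability: Clique, dominating set, and more.
\emph{SIAM J. Comput.}, 49(4), 2020. See Theorem 5.12 of arXiv:1708.04218.

\bibitem[CLN13]{CLN13}
P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai.
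Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more.
In \emph{SODA}, 2013. arXiv:1212.4129.

\bibitem[DFHS26]{DFHS26}
D.~Dmitriev, H.~E. Franck, C.~Heinzler, and A.~Sanyal.
Learning in an echo chamber: Online learning with replay adversary.
In \emph{SODA}, 2026. arXiv:2509.25135.

\bibitem[FL97]{FL97}
M.~Frances and A.~Litman.
On covering problems of codes.
\emph{Theory Comput. Syst.}, 30:113--119, 1997.

\bibitem[FPST19]{FPST19}
G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk.
Progressive algorithms for domination and independence.
In \emph{STACS}, 2019.

\bibitem[GHL01]{GHL01}
M.~C. Golumbic, T.~Hirst, and M.~Lewenstein.
Uniquely restricted matchings.
\emph{Algorithmica}, 31:139--154, 2001.

\bibitem[H{\aa}s99]{Has99}
J.~H{\aa}stad.
Clique is hard to approximate within $n^{1-\eps}$.
\emph{Acta Math.}, 182:105--142, 1999.

\bibitem[Kar72]{Kar72}
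R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

\bibitem[LeG04]{LeG04}
R.~LeGrand.
Analysis of the minimax procedure.
Technical report, Washington University in St.~Louis, 2004.

\bibitem[Man26]{Man26}
P.~Manurangsi.
On the computational complexity of (extended) threshold dimension and (semi-)ladder index.
arXiv:2607.28355, 2026.

\bibitem[Note26]{Note26}
A note on total FPT-inapproximability of $k$-Clique from the $k$-Clique Hypothesis.
arXiv:2612.26260, 2026.

\bibitem[She78]{She78}
S.~Shelah.
\emph{Classification Theory and the Number of Non-Isomorphic Models}.
North-Holland, 1978.

\bibitem[Zuc07]{Zuc07}
D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

\end{document}
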